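# Exact and Optimal Synthetic-Powered Predictive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic-powered predictive inference (SPI) supplements a small calibration set with synthetic data, under a worst-case "guardrail" on coverage. Its main theorem bounds the coverage error by a tuning constant plus a total variation distance between order statistics. We remove the constant and replace the distance by the Kolmogorov distance between the score distributions. This holds for a recalibrated procedure, at all sample sizes and for any guardrail containing the target level. We prove that this procedure is minimax optimal in finite samples, simultaneously for all Lipschitz convex costs of the calibration-conditional coverage. We also find, with sharp constants, the worst-case coverage one must give up to use synthetic data at full efficiency. The constant is strictly smaller under i.i.d. sampling than under exchangeability, and a second procedure attains it.

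## 1 Introduction

### 1.1 Background and motivation

Split conformal prediction [12, 18] turns any fitted model into a set predictor with guaranteed coverage $1-\alpha$. With $m$ calibration points, however, the coverage delivered by a given sample fluctuates on the scale $m^{-1/2}$. For very small $m$, the set contains every label.

Bashari, Lotan, Lee, Dobriban and Romano [1] address this by adding $N$ synthetic points. Let $P$ and $Q$ be the real and synthetic score distributions. Their main result [1, Theorem 3.3] states that

$$
1-\alpha-\beta-\varepsilon^{m+1}_{P,Q}\le \mathbb P\{Y_{m+1}\in\widehat C(X_{m+1})\}\le 1-\alpha+\beta+\varepsilon^{m+1}_{P,Q}+\frac1{N+1}. \tag{1}
$$

Here $\beta\in(0,1)$ is a tuning parameter and $\varepsilon^{m+1}_{P,Q}=\frac1{m+1}\sum_{r=1}^{m+1}\mathrm d_{\rm TV}(P_{(r)},Q_{(r)})$. The subscript $(r)$ denotes the law of the $r$-th smallest of $m+1$ draws.

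Their experiments use $\beta=0.4$. For a 95% target, (1) then certifies only 55% coverage, even when $P=Q$. A second result [1, Theorem 3.5] gives a guardrail for arbitrary synthetic data, but it does not tighten as $Q$ approaches $P$. The later GESPI framework [2] improves the procedure, yet its two-sided bound also has a bias term at $P=Q$.

We therefore ask: *Can the coverage error vanish with the distance between $P$ and $Q$, and how much can any procedure gain from synthetic data under a given guardrail?* Appendix B reviews earlier work.

### 1.2 Preview of the method and main contributions

SPI and GESPI compute a conformal threshold from abundant data and clip it between two real order statistics. Clipping biases the coverage. When $P=Q$ this bias is distribution-free, so we cancel it by changing the rank of the threshold being clipped. We call the resulting procedure `ExactSPI`.

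Our first result, Theorem 3.2, replaces (1) by

$$
\big|\mathbb P\{Y_{m+1}\in\widehat C(X_{m+1})\}-(1-\alpha)\big|\le \mathrm d_{\rm K}(P,Q),
$$

where the Kolmogorov distance $\mathrm d_{\rm K}(P,Q)$ never exceeds $\varepsilon^{m+1}_{P,Q}$. The guardrail is retained. Proposition 3.3 also sharpens (1) for the unmodified SPI procedure.

Our second result, Theorem 3.4, shows that `ExactSPI` is minimax optimal at every $m$ and $N$. The comparison covers all measurable, possibly randomized thresholds with the same guardrail and the same coverage at $P=Q$.

Our third result, Theorem 3.5, concerns $N=m^{\gamma+o(1)}$ with $\gamma>1$. Suppose that perfect synthetic data are to be as useful as $N$ real points. The least possible worst-case loss of coverage is then asymptotic to $\theta\sqrt{\alpha(1-\alpha)(\log m)/m}$, with the following constants.

| Guardrail required for | Sharp constant $\theta$ |
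|---|---|
| exchangeable data, as in SPI | $\sqrt{2(\gamma-1)}$ |
| i.i.d. data, $1<\gamma\le2$ | $\sqrt{\gamma-1}$ |
| i.i.d. data, $\gamma\ge2$ | $\sqrt{2\gamma}-1$ |

## 2 Problem setup

Fix a score function $s$. Let $S_i=s(X_i,Y_i)$, $i\in[m+1]$, be the real scores, where $S_{m+1}$ belongs to the test point. Let $\tilde S_1,\dots,\tilde S_N$ be the synthetic scores. Put $n=m+N$ and $p=1-\alpha\in(0,1)$.

We write $S_{(r)}$, $\tilde S_{(j)}$ and $Z_{(j)}$ for the order statistics of the $m$ real calibration scores, the $N$ synthetic scores, and their union. An order statistic is $-\infty$ at index $0$ and $+\infty$ at an index above the sample size.

A *rule* is a measurable threshold $\hat q\in[-\infty,\infty]$ computed from the $n$ observed scores and an independent random seed. Its prediction set and coverage are

$$
\widehat C(x)=\{y:s(x,y)\le\hat q\},\qquad \operatorname{cov}(\hat q)=\mathbb P\{S_{m+1}\le\hat q\}.
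$$

A rule is *$[\ell,u]$-guarded* if $\ell\le\operatorname{cov}(\hat q)\le u$ whenever the real scores are exchangeable and all $n+1$ scores are almost surely distinct. The synthetic scores may be fixed or may depend on the real ones.

In the *i.i.d. model*, the real and synthetic scores are independent i.i.d. samples from continuous distributions $P$ and $Q$. Continuity can be arranged by jittering the scores. With $F_P,F_Q$ the distribution functions, define

$$
d_+=\sup_z\,(F_Q-F_P)(z),\qquad d_-=\sup_z\,(F_P-F_Q)(z),\qquad \mathrm d_{\rm K}(P,Q)=\max\{d_+,d_-\}.
$$

The *calibration-conditional coverage* is $W=F_P(\hat q)$, and its mean is $\operatorname{cov}(\hat q)$. Randomized conformal prediction already achieves $\mathbb EW=p$ without synthetic data. We therefore measure efficiency through the distribution of $W$. Subscripts in $\mathbb E_{P,Q}$ give the real and synthetic distributions.

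### 2.1 Background: the SPI threshold

Let $k_0=\lceil p(N+1)\rceil$, and assume $k_0\le N$ whenever SPI is discussed. Let $M_0$ count the scores among $S_1,\dots,S_{m+1}$ below $\tilde S_{(k_0)}$ when $P=Q$. It is beta-binomial with $m+1$ trials and parameters $(k_0,N+1-k_0)$. Set

$$
a_\beta=\max\{r\ge0:\mathbb P(M_0\ge r)\ge1-\beta/2\},\qquad b_\beta=\max\{r\ge0:\mathbb P(M_0\ge r)>\beta/2\}.
$$

These are the indices $\tilde R^+$ and $\tilde R^-$ of [1], because the quantity $F_{m,N,r}(k_0)$ defined there equals $\mathbb P(M_0\ge r)$. By [1, Proposition 3.2], the coverage event of SPI agrees almost surely with that of

$$
\hat q^{\rm SPI}=\max\big\{S_{(a_\beta)},\min\{\tilde S_{(k_0+1)},S_{(b_\beta)}\}\big\}. \tag{2}
$$

This rule is $[a_\beta/(m+1),\,b_\beta/(m+1)]$-guarded.

## 3 Methodology

### 3.1 Exact synthetic-powered predictive inference

Fix any guardrail $0\le\ell\le p\le u\le1$. Let $\xi,\xi'$ be independent and uniform on $[0,1)$.

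**Step 1. Construct the clipping map.** Put $a=(m+1)\ell$ and $b=(m+1)u$. With $A=\lfloor a+\xi\rfloor$ and $B=\lfloor b+\xi\rfloor$, define

$$
\operatorname{clip}(z)=\max\{S_{(A)},\min\{z,S_{(B)}\}\}.
$$

**Step 2. Find the coverage of each clipped threshold.** For real $k\in[0,n+1]$, put $K=\lfloor k+\xi'\rfloor$ and $\hat q_k=\operatorname{clip}(Z_{(K)})$. Let $\Gamma(k)$ be the coverage of $\hat q_k$ in the i.i.d. model with $P=Q$.

**Lemma 3.1.** *The function $\Gamma$ is given by (3) below, and so does not depend on $P$. It is continuous and nondecreasing, with $\Gamma(0)=\ell$ and $\Gamma(n+1)=u$.*

All proofs are in Appendix D.

**Step 3. Correct the rank.** Let $k^*$ be the smallest solution of $\Gamma(k)=p$. The `ExactSPI` threshold is $\hat q^*=\hat q_{k^*}$.

Clipping a pooled order statistic is the construction of GESPI [2], which uses the rank $\lceil p(n+1)\rceil$. We add the choice of $k^*$ and the standard randomization between ranks.

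### 3.2 Computing the corrected rank

Write $\langle z\rangle=\min\{1,\max\{z,0\}\}$ and $w_r=\langle b-r+1\rangle-\langle a-r+1\rangle\in[0,1]$. Then

$$
\Gamma(k)=\ell+\frac1{n+1}\sum_{j=1}^{n+1}\langle k-j+1\rangle\sum_{r=1}^{m+1}w_r\,\frac{\binom m{r-1}\binom N{j-r}}{\binom n{j-1}}. \tag{3}
$$

Thus $k^*$ can be found before seeing any data. Between consecutive integers, $\Gamma$ is linear with slope at most $1/(n+1)$. If $a$ and $b$ are integers, rounding $k^*$ up gives a nonrandomized rule whose coverage at $P=Q$ lies in $[p,p+1/(n+1)]$.

### 3.3 Theoretical guarantees

**Theorem 3.2 (Coverage without an offset).** *For all $m,N\ge1$ and $0\le\ell\le1-\alpha\le u\le1$, the following hold.*

*(a) The rule $\hat q^*$ is $[\ell,u]$-guarded.*

*(b) In the i.i.d. model,*

$$
\max\{\ell,\,1-\alpha-d_+\}\le\operatorname{cov}(\hat q^*)\le\min\{u,\,1-\alpha+d_-\}. \tag{4}
$$

*Moreover, there is a random variable $W^*$ with mean $1-\alpha$, whose law does not depend on $P$ or $Q$, such that almost surely*

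$$
W^*-d_+\le F_P(\hat q^*)\le W^*+d_-.
$$

*(c) Suppose the real scores are only exchangeable and almost surely distinct, and let $P_{(r)}$ be the law of the $r$-th smallest of all $m+1$. If the synthetic scores are an independent i.i.d. sample from a continuous $Q$, then*

$$
|\operatorname{cov}(\hat q^*)-(1-\alpha)|\le\frac1{m+1}\sum_{r=1}^{m+1}w_r\,\mathrm d_{\rm K}(P_{(r)},Q_{(r)}).
$$

Since $P$ is the average of the laws $P_{(r)}$, and likewise for $Q$, convexity gives

$$
\mathrm d_{\rm K}(P,Q)\le\mathrm d_{\rm TV}(P,Q)\le\varepsilon^{m+1}_{P,Q}.
$$

So (b) and (c) each imply (1) with both $\beta$ and $1/(N+1)$ deleted.

The change of distance can matter greatly. For $P=\mathrm{Unif}[0,1]$ and $Q=\mathrm{Unif}[d,1+d]$ with $0<d<1$, we have $\mathrm d_{\rm K}=d$, while Chebyshev's inequality gives $\varepsilon^{m+1}_{P,Q}\ge1-2/(md^2)$. By (4), there is also no undercoverage whenever the synthetic scores are stochastically larger than the real ones.

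Part of this improvement needs no change to SPI.

**Proposition 3.3 (A sharper bound for SPI).** *In the i.i.d. model,*

$$
1-\alpha-\beta'-d_+\le\operatorname{cov}(\hat q^{\rm SPI})\le1-\alpha+\beta'+d_-+\frac2{N+1},
$$

*where*

$$
\beta'=\beta\min\left\{\frac12,\ \frac1{2(m+1)}+\sqrt{\frac\alpha{m+1}+\frac\alpha{N+1}}\right\}.
$$

For $m=15$, $N=1000$, $\alpha=0.05$ and $\beta=0.4$, we get $\beta'\approx0.035$. The term $2/(N+1)$ corrects a small slip in the last term of (1). For small enough $\beta$, (2) does no clipping, and its coverage at $P=Q$ is $(k_0+1)/(N+1)$.

We next show that no guarded rule makes better use of the synthetic data.

**Theorem 3.4 (Finite-sample optimality).** *Let $\hat q$ be any $[\ell,u]$-guarded rule, with conditional coverage $W$. Let $\psi:[0,1]\to\mathbb R$ be convex and Lipschitz. Assume one of the following in the i.i.d. model:*

- *$\operatorname{cov}(\hat q)=1-\alpha$ whenever $P=Q$;*
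- *$\operatorname{cov}(\hat q)\ge1-\alpha$ whenever $P=Q$, and $\psi$ is nondecreasing.*

*Then, with $Q$ ranging over continuous distributions,*

$$
\text{(a)}\quad\sup_Q\mathbb E_{Q,Q}\psi(W)\ge\mathbb E\psi(W^*),\qquad\quad
\text{(b)}\quad\inf_Q\mathbb E_{Q,Q}\psi(W)\ge\mathbb E\psi(W^*)-\frac{\operatorname{Lip}(\psi)}{\sqrt{m+N}}.
$$

*For $\hat q=\hat q^*$, we have $\mathbb E_{Q,Q}\psi(W)=\mathbb E\psi(W^*)$ for every $Q$.*

Taking $\psi(w)=(w-p)^2$ shows that `ExactSPI` has minimax variance among guarded rules that are exact at $P=Q$. Part (b) limits what a rule can gain by being tailored to one particular $Q$.

If $\ell=1-\alpha$, then $k^*=0$ and the optimal rule ignores the synthetic data. Some slack in the guardrail is therefore necessary, and we now determine how much.

### 3.4 Improving the guardrail under i.i.d. sampling

Fix $\alpha$ and $\gamma>1$, and let $m\to\infty$ with $N=m^{\gamma+o(1)}$. Put

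$$
\sigma^2=\alpha(1-\alpha),\qquad\lambda=\sigma\sqrt{\frac{\log m}m},\qquad V(\hat q)=\sup_Q\mathbb E_{Q,Q}(W-p)^2.
$$

A sequence of rules is *fully efficient* if $V(\hat q)\le(1+o(1))\sigma^2/N$. This matches split conformal prediction with $N$ real calibration points.

When the guardrail is needed only in the i.i.d. model, clipping is no longer optimal. For ranks $r_0<r_1$, a real $k\in[0,N+1]$ and $K=\lfloor k+\xi'\rfloor$, define the *fallback rule*

$$
\hat q^{\rm fb}_k=\begin{cases}\tilde S_{(K)},&\text{if }S_{(r_0)}\le\tilde S_{(K)}\le S_{(r_1)},\\ S_{(r_1)},&\text{otherwise.}\end{cases} \tag{5}
$$

A synthetic threshold below the window is sent to its *upper* end. These occasional conservative outputs compensate, on average, for the samples in which a low synthetic threshold goes undetected.

**Theorem 3.5 (The price of full efficiency).** *Fix $\theta>0$, and define*

$$
\rho(\gamma)=\begin{cases}\sqrt{\gamma-1},&1<\gamma\le2,\\ \sqrt{2\gamma}-1,&\gamma\ge2.\end{cases}
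$$

*(a) If $\theta>\sqrt{2(\gamma-1)}$, then $\hat q^*$ with $[\ell,u]=[p-\theta\lambda,p+\theta\lambda]$ is fully efficient.*

*(b) If $\theta<\sqrt{2(\gamma-1)}$, then every sequence of $[p-\theta\lambda,1]$-guarded rules has $NV(\hat q)\to\infty$.*

*(c) If $\theta>\rho(\gamma)$, then some sequence of rules of the form (5) is fully efficient and has the following properties for all large $m$. Its coverage is exactly $p$ when $P=Q$, and uniformly over the i.i.d. model,*

$$
p-\theta\lambda\le\operatorname{cov}(\hat q^{\rm fb}_k)\le p+o(1).
$$

*(d) If $\theta<\rho(\gamma)$, then every sequence of rules with $\operatorname{cov}(\hat q)\ge p-\theta\lambda$ throughout the i.i.d. model has $NV(\hat q)\to\infty$.*

We have $\rho(\gamma)<\sqrt{2(\gamma-1)}$ for every $\gamma>1$. For i.i.d. data, the fallback rule thus has a strictly better lower guardrail than any fully efficient tuning of SPI or conformal GESPI.

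**Remark 3.6.** The coefficient $1$ of $d_+$ in (4) cannot be reduced for any sequence of rules with $V(\hat q)=O(1/N)$. The proof of (d) uses a single pair $(P,Q)$ for each $m$, with $d_+=(1+o(1))\theta\lambda$. At these pairs, any such sequence undercovers by at least $(1-o(1))d_+$.

## 4 Numerical illustration

Take $m=15$, $\alpha=0.05$ and $\beta=0.4$, as in the ImageNet experiment of [1]. We consider the idealized case $P=Q$ with known synthetic quantiles ($N=\infty$), where everything has a closed form.

Here $a_\beta=15$ and $b_\beta=16$. Clipping the $t$-quantile gives $W=\max\{t,U\}$ with $U\sim\mathrm{Beta}(15,1)$. Hence $\mathbb EW=(15+t^{16})/16$ and $\mathbb EW^2=(15+2t^{17})/17$. SPI and GESPI use $t=0.95$, while `ExactSPI` uses $t=0.2^{1/16}\approx0.904$.

| Rule | Lower guardrail | Coverage | $\operatorname{sd}(W)$ | $\mathbb P(\hat q=\infty)$ |
|---|---|---|---|---|
| Randomized conformal, real data only | 95% | 95% | 0.058 | 0.2 |
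| SPI and GESPI | 93.75% | 96.5% | 0.017 | 0 |
| `ExactSPI` | 93.75% | 95% | 0.034 | 0 |

In this example the `ExactSPI` set is always contained in the SPI set, under the same guardrail. SPI has the smaller variance because it overcovers.

## 5 Discussion

We have removed the offset from the main guarantee of SPI, identified an optimal rule for every exchangeable guardrail, and found the sharp price of full efficiency in two sampling models.

Several limitations remain. The lower bounds concern thresholds computed from a fixed score. Theorem 3.5 is asymptotic with $\alpha$ fixed, and we do not claim that the fallback rule helps at very small $m$. We do not know the finite-sample optimal rule for an i.i.d. guardrail. We also do not know the sharp i.i.d. constant when overcoverage must be at most $\theta\lambda$ as well.

## A Algorithmic details

**Algorithm 1 (`ExactSPI`).** The inputs are the real and synthetic scores, a test feature $X_{m+1}$, a level $\alpha$, and a guardrail $[\ell,u]$.

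1. Accumulate the sum over $j$ in (3) until $\Gamma$ reaches $1-\alpha$, and interpolate linearly to obtain $k^*$.
2. Draw $\xi,\xi'$. Set $A=\lfloor(m+1)\ell+\xi\rfloor$, $B=\lfloor(m+1)u+\xi\rfloor$ and $K=\lfloor k^*+\xi'\rfloor$.
3. Set $\hat q^*=\max\{S_{(A)},\min\{Z_{(K)},S_{(B)}\}\}$.
4. Return $\{y:s(X_{m+1},y)\le\hat q^*\}$.

## B Related work

The closest work after [1] is GESPI [2], which treats general losses. Its Theorem 3.3 bounds the miscoverage of a one-sided version by $\alpha+\min\{\epsilon,d\}$. Here $\epsilon$ is the guardrail slack and $d$ is a total variation distance between laws of the pooled procedure's loss. That bound has no offset, but does not control overcoverage. The two-sided bounds in [2] contain a bias term caused by the guardrails. Theorem E.1 of [2] shows that some slack is needed to benefit from synthetic data; for conformal thresholds, Theorems 3.4 and 3.5 quantify this sharply. RSA-CP [3] is a related method that aligns real scores with reference scores. We know of no counterpart to Theorems 3.4 and 3.5 in this line of work.

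Calibration-conditional coverage was studied by Vovk [16]. Ramos et al. [13] control its law in Wasserstein distance for ordinary split conformal prediction under shift, and the coupling in Theorem 3.2(b) is similar in spirit. Kolmogorov distances between score laws appear in the coverage bounds of Ding et al. [5].

Proving optimality by conditioning on the unordered sample goes back to Lehmann and Stein [9]. See [10, 15] for recent optimality theory in conformal prediction. Vovk [17] showed that i.i.d. validity permits predictors that dominate conformal ones, and Li [10] also separates the two validity requirements. Theorem 3.5 measures this gap in the synthetic-data problem.

Several of our tools are borrowed. Clipping is analogous to the limited translation rules of Efron and Morris [7]. Using Ramsey's theorem to reduce arbitrary algorithms to comparison-based ones is a technique from complexity theory [11]. The proof of Theorem 3.5(d) combines the change of measure of Brown and Low [4] with a truncated second moment, as in sparse detection [6, 8], where boundaries with two regimes also arise.

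## C Technical background

### C.1 Ranks and order statistics

Let $R$ be the rank of $S_{m+1}$ among the $m+1$ real scores, and $J$ its rank among all $n+1$ scores. For distinct scores,

$$
S_{m+1}\le S_{(r)}\iff R\le r,\qquad S_{m+1}\le Z_{(j)}\iff J\le j. \tag{6}
$$

Under exchangeability, $R$ is uniform on $[m+1]$ and independent of the unordered real scores.

Randomized rounding of $a$ gives $A\in\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. Hence $\mathbb Ef(A)=f(a)$ for every $f$ that is linear between consecutive integers. The same holds for $B$ and $K$.

Let $U_{(r)}$ be the order statistics of $n'$ independent uniforms, with $U_{(0)}=0$ and $U_{(n'+1)}=1$. The beta moments show that $G_k=U_{(K)}$ satisfies

$$
\mathbb EG_k=\frac k{n'+1},\qquad
\operatorname{Var}G_k=\frac{\mathbb E[K(n'+1-K)]}{(n'+1)^2(n'+2)}+\frac{\operatorname{Var}K}{(n'+1)^2}\le\frac1{4n'}. \tag{7}
$$

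Since $\mathbb P(U_{(r)}\le t)=\mathbb P(\mathrm{Bin}(n',t)\ge r)$, Hoeffding's inequality gives

$$
\mathbb P\{|U_{(r)}-r/n'|>t\}\le2e^{-2n't^2},\qquad r\in[n']. \tag{8}
$$

### C.2 Moderate deviations

Let $m'\in\{m,m+1\}$, $v_m\to p$ and $z_m\to z>0$. For either sign, and with either strict or weak inequality,

$$
\mathbb P\big\{\pm(\mathrm{Bin}(m',v_m)/m'-v_m)\ge z_m\lambda\big\}=m^{-z^2/2+o(1)}. \tag{9}
$$

Indeed, for $x=v_m\pm z_m\lambda+O(m^{-1/2})$, Taylor expansion of the Bernoulli divergence gives $m'\mathrm{KL}(x\|v_m)=(z^2/2+o(1))\log m$. Chernoff's bound gives the upper estimate. By Stirling's formula, each of the first $\lfloor\sqrt m\rfloor$ values in the tail has probability $m^{-1/2-z^2/2+o(1)}$. Summing these gives the lower estimate.

### C.3 Ramsey's theorem

We use the following finite form [14]. Given integers $d$ and $n_1$ and a finite set of colors, there is an integer $n_2$ with this property: for every coloring of the $d$-subsets of an $n_2$-set, some $n_1$-subset has all its $d$-subsets of one color.

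## D Mathematical proofs

### D.1 Proof of Lemma 3.1

By (6), the event $\{S_{m+1}\le\hat q_k\}$ is the disjoint union

$$
\{R\le A\}\ \cup\ \{A<R\le B,\ J\le K\}. \tag{10}
$$

The first event has probability $\mathbb EA/(m+1)=\ell$. For fixed $r$ and $j$, the independent events $\{A<r\le B\}$ and $\{j\le K\}$ have probabilities $w_r$ and $\langle k-j+1\rangle$.

When $P=Q$, the rank $J$ is uniform on $[n+1]$. Given $J=j$, the scores below $S_{m+1}$ form a uniformly chosen $(j-1)$-subset of the $n$ observed scores. So $R-1$ is hypergeometric, which proves (3). Continuity and monotonicity follow from the formula. Finally, $\hat q_0=S_{(A)}$ and $\hat q_{n+1}=S_{(B)}$ have coverages $\ell$ and $u$. ∎

### D.2 Proof of Theorem 3.2

**(a)** By (10), coverage is implied by $R\le A$ and implies $R\le B$. Under exchangeability these events have probabilities $\ell$ and $u$.

**(b)** Fix the seed. Let $H:[0,1]^n\to[0,1]$ be the formula defining $\hat q^*$, with the boundary values $-\infty,+\infty$ replaced by $0,1$. A nondecreasing function commutes with order statistics, maxima and minima. Therefore

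$$
F_P(\hat q^*)=H\big((F_P(S_i))_{i\le m},(F_P(\tilde S_j))_{j\le N}\big).
$$

Define

$$
W^*=H\big((F_P(S_i))_{i\le m},(F_Q(\tilde S_j))_{j\le N}\big).
$$

The arguments in this expression are i.i.d. uniform. Hence $W^*$ has the law of the conditional coverage at $P=Q$, and its mean is $\Gamma(k^*)=p$.

Each argument in the first expression, minus its counterpart in the second, lies in $[-d_+,d_-]$, an interval containing $0$. Order statistics, maxima and minima preserve this property. So $F_P(\hat q^*)-W^*\in[-d_+,d_-]$. Taking expectations and using (a) gives (4).

**(c)** Put $f_r(z)=\mathbb P\{r+\#\{j:\tilde S_j<z\}\le K\}$. The rank $R$ is independent of the unordered real scores, the synthetic scores and the seed. Thus (10) gives

$$
\operatorname{cov}(\hat q^*)=\ell+\frac1{m+1}\sum_{r=1}^{m+1}w_r\int f_r\,dP_{(r)}.
$$

With $Q_{(r)}$ in place of $P_{(r)}$, the right side equals $\Gamma(k^*)=p$. Each $f_r$ is nonincreasing with values in $[0,1]$, so $f_r=\int_0^1\mathbf 1\{f_r>t\}\,dt$ is an average of indicators of half-lines. Its integrals under $P_{(r)}$ and $Q_{(r)}$ therefore differ by at most $\mathrm d_{\rm K}(P_{(r)},Q_{(r)})$. ∎

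### D.3 Proof of Proposition 3.3

The coupling in D.2(b) also applies to (2). It therefore suffices to bound the coverage $c_0$ at $P=Q$.

Let $M_1$ count the real scores, including the test score, below $\tilde S_{(k_0+1)}$. The test point is covered exactly when $R\le\max\{a_\beta,\min\{M_1,b_\beta\}\}$. We have $M_1\ge M_0$ and $\mathbb E(M_1-M_0)=(m+1)/(N+1)$. Hence, for some $e\in[0,1/(N+1)]$,

$$
c_0=\frac{k_0}{N+1}+\frac{\mathbb E(a_\beta-M_0)_+-\mathbb E(M_0-b_\beta)_+}{m+1}+e.
$$

Since $p\le k_0/(N+1)\le p+1/(N+1)$, it remains to bound each expectation by $(m+1)\beta'$. By definition, $\mathbb P(M_0<a_\beta)$ and $\mathbb P(M_0>b_\beta)$ are at most $\beta/2$. This gives the first bound, $(m+1)\beta/2$.

For the second bound, let $f$ be the mass function of $M_0$ and put $\bar F(r)=\mathbb P(M_0\ge r)$. The ratio

$$
\frac{f(j+1)}{f(j)}=\frac{j+k_0}{j+1}\cdot\frac{m+1-j}{m+1-j+N-k_0},\qquad0\le j\le m,
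$$

is nonincreasing in $j$. So $\bar F(r)/f(r)=\sum_{i\ge0}f(r+i)/f(r)$ is nonincreasing in $r$. The same then holds for $\bar F(r+1)/\bar F(r)=1-f(r)/\bar F(r)$, and hence for every ratio $\bar F(r+i)/\bar F(r)$.

Let $\mu$ be an integer median of $M_0$. As $\beta/2<1/2$, we have $\mu\le b_\beta$. Therefore

$$
\mathbb E(M_0-b_\beta)_+=\sum_{i\ge0}\bar F(b_\beta+1+i)
\le\frac\beta2\sum_{i\ge0}\frac{\bar F(\mu+i)}{\bar F(\mu)}
\le\frac\beta2\big(1+2\,\mathbb E|M_0-\mu|\big)
\le\beta\Big(\frac12+\operatorname{sd}(M_0)\Big).
$$

The same argument applied to $m+1-M_0$ bounds $\mathbb E(a_\beta-M_0)_+$. Finally, with $p_0=k_0/(N+1)\ge p$, the beta-binomial variance satisfies

$$
\frac{\operatorname{Var}M_0}{(m+1)^2}=p_0(1-p_0)\frac{N+m+2}{(m+1)(N+2)}\le\frac\alpha{m+1}+\frac\alpha{N+1}.\qquad∎
$$

### D.4 Proof of Theorem 3.4

We first show that clipping covers large test scores as rarely as the guardrail allows.

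**Lemma D.1.** *Work in the i.i.d. model, and let $\hat q$ be $[\ell,u]$-guarded. Let $T$ be a measurable function of the $n+1$ scores that is symmetric in $S_1,\dots,S_{m+1}$. Put $M=\#\{i\le m+1:S_i\le T\}$. Then*

$$
\mathbb P\{T<S_{m+1}\le\hat q\}\ge\frac{\mathbb E(a-M)_+}{m+1}. \tag{11}
$$

*Next, let $q_0$ be a rule such that $q^\circ=\operatorname{clip}(q_0)$ has the same coverage as $\hat q$. Assume that either*

*(i) almost surely, $S_{m+1}>T$ implies $S_{m+1}>q_0$; or*

*(ii) almost surely, $S_{m+1}\le T$ implies $S_{m+1}\le q_0$.*

*Then $\mathbb P\{T<S_{m+1}\le\hat q\}\ge\mathbb P\{T<S_{m+1}\le q^\circ\}$.*

*Proof.* Let $\mathcal G$ be generated by the synthetic scores and the unordered real scores. Both $T$ and $M$ are $\mathcal G$-measurable. Given $\mathcal G$, the real scores are a uniform permutation of distinct numbers, so the guardrail applies to the conditional law:

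$$
a\le(m+1)\,\mathbb P(S_{m+1}\le\hat q\mid\mathcal G)\le b.
$$

Also $(m+1)\mathbb P(S_{m+1}\le T\mid\mathcal G)=M$. Subtracting, we obtain

$$
\mathbb P(T<S_{m+1}\le\hat q\mid\mathcal G)\ge\frac{(a-M)_+}{m+1},\qquad
\mathbb P(\hat q<S_{m+1}\le T\mid\mathcal G)\ge\frac{(M-b)_+}{m+1}. \tag{12}
$$

The first inequality gives (11).

In case (i), $\{T<S_{m+1}\le q^\circ\}=\{M<R\le A\}$ almost surely. By the rounding property in C.1, this event has conditional probability $(a-M)_+/(m+1)$. The claim follows from (12).

In case (ii), $\{q^\circ<S_{m+1}\le T\}=\{B<R\le M\}$ almost surely, with conditional probability $(M-b)_+/(m+1)$. The claim follows from (12), the equality of coverages, and the identity

$$
\mathbb P\{T<S_{m+1}\le q\}=\operatorname{cov}(q)-\mathbb P\{S_{m+1}\le T\}+\mathbb P\{q<S_{m+1}\le T\},
$$

valid for every rule $q$. ∎

The next lemma finds a distribution under which an arbitrary rule nearly depends on ranks alone.

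**Lemma D.2.** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable, and let $\eta>0$. There are a continuous distribution $Q$ and a function $g$ from permutations to $[0,1]$ such that*

$$
\mathbb E|\phi(\mathbf S)-g(\Pi)|\le3\eta,
$$

*where $\mathbf S\sim Q^d$ and $\Pi$ is its vector of ranks.*

*Proof.* Choose $n_1\ge d$ with $\binom d2/n_1\le\eta$. Color each set $\{x_1<\dots<x_d\}$ by the vector

$$
\big(\lfloor\phi(x_{\pi(1)},\dots,x_{\pi(d)})/\eta\rfloor\big)_\pi,
$$

indexed by permutations $\pi$. There are finitely many colors, so Ramsey's theorem supplies an integer $n_2$.

Almost every point of $\mathbb R^d$ is a Lebesgue point of $\phi$. Hence there are $n_2$ distinct reals such that every $d$-tuple of distinct ones is a Lebesgue point: independent uniform draws have this property almost surely. Let $\mathcal D$ be a monochromatic $n_1$-subset of them. Let $g(\pi)$ be $\eta$ times the $\pi$-coordinate of its color. Then $|\phi(x)-g(\pi)|\le\eta$ for every tuple $x$ of distinct points of $\mathcal D$ with rank vector $\pi$.

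Let $Q$ be the law of a uniformly chosen center in $\mathcal D$ plus independent $\mathrm{Unif}[-\delta,\delta]$ noise. With probability at least $1-\eta$, the $d$ draws have distinct centers. Condition on such a tuple $x$ of centers. There are finitely many, so for small enough $\delta$ the following hold for all of them: $\Pi$ is the rank vector of $x$, and the conditional mean of $|\phi(\mathbf S)-\phi(x)|$ is at most $\eta$. Adding the three errors proves the lemma. ∎

**Reductions.** For $c\in[\ell,u]$, let $k(c)$ be the smallest solution of $\Gamma(k)=c$. Let $W_c^*$ be the conditional coverage of $\hat q_{k(c)}$ when $P=Q$. Its law does not depend on $Q$, and $W_p^*=W^*$. This proves the last statement of the theorem.

With the data and seed fixed, $W_c^*$ is nondecreasing in $c$. For a given $Q$, put $c=\mathbb E_{Q,Q}W\in[\ell,u]$. Either hypothesis of the theorem gives $\mathbb E\psi(W_c^*)\ge\mathbb E\psi(W^*)$. So it suffices to compare $W$ with $W_c^*$, which has the same mean. We use the representation

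$$
\psi(w)=\psi(0)+\psi'(0+)\,w+\int_{(0,1)}(w-t)_+\,\nu(dt), \tag{13}
$$

where $\nu$ is a nonnegative measure of mass at most $2\operatorname{Lip}(\psi)$. Writing $F=F_Q$ and conditioning on the observed scores and the seed, we also have

$$
\mathbb E(W-t)_+=\mathbb P\{F^{-1}(t)<S_{m+1}\le\hat q\}. \tag{14}
$$

**Proof of (a).** Let $\phi$ be the probability, over the seed, that $S_{m+1}\le\hat q$. It is a measurable function of the $n+1$ scores. Apply Lemma D.2 with $d=n+1$, and take $P=Q$ to be the resulting distribution. Let $\phi^\circ$ be the corresponding function for $\hat q_k$ with $k=k(c)$. By (10), $\phi^\circ$ depends only on $\Pi$.

Apply Lemma D.1 with $q_0=Z_{(K)}$ and with $T$ the $j$-th smallest of all $n+1$ scores. If $j\ge k$, then $K\le j$ and case (i) holds. If $j<k$, then $j\le K$ and case (ii) holds. Hence

$$
\mathbb E[\phi\,\mathbf 1\{J>j\}]\ge\mathbb E[\phi^\circ\mathbf 1\{J>j\}]\qquad\text{for all }j\in[n].
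$$

Since $\mathbb E\phi=\mathbb E\phi^\circ=c$, summation by parts gives $\mathbb E[\phi f(J)]\ge\mathbb E[\phi^\circ f(J)]$ for every nondecreasing $f$.

The ranks of an i.i.d. sample are independent of its order statistics. Thus $\mathbb P(F(S_{m+1})>t\mid\Pi)=f_t(J)$, where $f_t(j)=\mathbb P\{\mathrm{Beta}(j,n+2-j)>t\}$ is nondecreasing in $j$. By (14),

$$
\begin{aligned}
\mathbb E(W-t)_+&=\mathbb E[\phi\,\mathbf 1\{F(S_{m+1})>t\}]\\
&\ge\mathbb E[g(\Pi)f_t(J)]-3\eta\\
&\ge\mathbb E[\phi f_t(J)]-6\eta\\
&\ge\mathbb E[\phi^\circ f_t(J)]-6\eta=\mathbb E(W_c^*-t)_+-6\eta.
\end{aligned}
$$

By (13), $\mathbb E_{Q,Q}\psi(W)\ge\mathbb E\psi(W^*)-12\eta\operatorname{Lip}(\psi)$. As $\eta$ was arbitrary, (a) follows.

**Proof of (b).** Fix any continuous $Q=P$, and define the random function

$$
\chi(t)=\max\{F(S_{(A)}),\min\{t,F(S_{(B)})\}\}.
$$

It is nondecreasing and $1$-Lipschitz, with $\mathbb E\chi(0)=\ell$ and $\mathbb E\chi(1)=u$. Choose $t_c$ with $\mathbb E\chi(t_c)=c$.

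Apply Lemma D.1 with the constants $q_0=F^{-1}(t_c)$ and $T=F^{-1}(t)$. Case (i) holds for $t\ge t_c$, and case (ii) holds otherwise. By (13) and (14),

$$
\mathbb E\psi(W)\ge\mathbb E\psi(\chi(t_c)).
$$

Now $W_c^*=\chi(G)$ with $G=F(Z_{(K)})$. Put $t_0=\mathbb EG$. Then $\mathbb E|\chi(G)-\chi(t_0)|\le\operatorname{sd}(G)$. The difference $\chi(t_0)-\chi(t_c)$ has constant sign, so

$$
\mathbb E|\chi(t_0)-\chi(t_c)|=|\mathbb E\chi(t_0)-c|=|\mathbb E\chi(t_0)-\mathbb E\chi(G)|\le\operatorname{sd}(G).
$$

By (7), $\mathbb E|W_c^*-\chi(t_c)|\le2\operatorname{sd}(G)\le n^{-1/2}$. This proves (b). ∎

### D.5 Proof of Theorem 3.5

Call a quantity *negligible* if it is $O(m^{-c})$ for every $c>0$. All statements below are for large $m$. Define

$$
\Lambda(\theta)=\sup_{0<\zeta<1}\Big\{\frac{(\theta+\zeta)^2}2-\zeta^2\Big\}=\begin{cases}\theta^2,&\theta\le1,\\ (\theta+1)^2/2-1,&\theta\ge1.\end{cases}
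$$

This function is continuous and strictly increasing, and $\Lambda(\rho(\gamma))=\gamma-1$.

**A criterion for full efficiency.** Let $W_k$ be the conditional coverage of $\hat q_k$ or $\hat q^{\rm fb}_k$ when $P=Q$. Its law does not depend on $Q$, so we may take the scores to be uniform. For $\hat q_k$, put $G_k=Z_{(K)}$ and $n'=n$. For $\hat q_k^{\rm fb}$, put $G_k=\tilde S_{(K)}$ and $n'=N$. Let

$$
I=\{k:|k/(n'+1)-p|\le N^{-1/2}\}.
$$

Uniformly over $k\in I$, (7) gives $\operatorname{Var}G_k=(1+o(1))\sigma^2/N$. Since $N/m$ grows polynomially, (8) shows that $|G_k-p|\le m^{-1/2}$ except with negligible probability. Suppose that

$$
\sup_{k\in I}\mathbb E(W_k-G_k)^2=o(1/N). \tag{15}
$$

Then the continuous function $k\mapsto\mathbb EW_k-p$ is negative at the left endpoint of $I$ and positive at the right endpoint. So it has a root in $I$. For $\hat q_k$, monotonicity of $\Gamma$ places $k^*$ in $I$. At any root in $I$,

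$$
\sqrt{\mathbb E(W_k-p)^2}=\operatorname{sd}(W_k)\le\operatorname{sd}(G_k)+o(N^{-1/2}).
$$

Thus (15) implies full efficiency together with exact coverage at $P=Q$.

**Proof of (a).** By (8), except with negligible probability, $|G_k-p|\le m^{-1/2}$ and both $S_{(A)}$ and $S_{(B)}$ lie within $m^{-1/2}\log m$ of $p$. On this event,

$$
|W_k-G_k|\le\frac{2\log m}{\sqrt m}\,\mathbf 1\big\{S_{(A)}>p-m^{-1/2}\ \text{ or }\ S_{(B)}<p+m^{-1/2}\big\}.
$$

We have $A/m=p-\theta\lambda+O(1/m)$, $B/m=p+\theta\lambda+O(1/m)$ and $m^{-1/2}=o(\lambda)$. By (9), the indicator has mean $m^{-\theta^2/2+o(1)}$. Hence $\mathbb E(W_k-G_k)^2\le m^{-1-\theta^2/2+o(1)}$ uniformly on $I$. This gives (15) when $\theta^2>2(\gamma-1)$.

**Proof of (b).** Take any continuous $P=Q$, and put $t=p+m^{-1/2}$. Then $(W-p)^2\ge m^{-1/2}(W-t)_+$. Let $M\sim\mathrm{Bin}(m+1,t)$. By (14), (11) and (9),

$$
\mathbb E(W-p)^2\ge\frac1{\sqrt m}\,\mathbb E\Big(p-\theta\lambda-\frac M{m+1}\Big)_+
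\ge\frac1m\,\mathbb P\Big\{\frac M{m+1}\le p-\theta\lambda-\frac1{\sqrt m}\Big\}
=m^{-1-\theta^2/2+o(1)}.
$$

Multiplied by $N$, this diverges when $\theta^2<2(\gamma-1)$.

**Proof of (c).** Choose $\theta_0\in(\rho(\gamma),\theta)$. Since $\Lambda(\theta_0)>\gamma-1$, we can choose $\zeta\in(0,1)$ and $\tau\in(\theta_0,\theta_0+\zeta)$ with $\tau^2/2-\zeta^2>\gamma-1$. In (5), set

$$
h=m^{-(1-\zeta^2)/2},\qquad r_0=\lceil(m+1)(p-\tau\lambda)\rceil,\qquad r_1=\lceil(m+1)(p+h)\rceil.
$$

*Efficiency.* Take uniform scores with $P=Q$. Since $mh^2=m^{\zeta^2}$, (8) shows that, except with negligible probability,

$$
|G_k-p|\le m^{-1/2},\qquad p+h/2\le S_{(r_1)}\le p+2h.
$$

On this event $G_k<S_{(r_1)}$, and so $|W_k-G_k|\le3h\,\mathbf 1\{S_{(r_0)}>p-m^{-1/2}\}$. By (9), uniformly on $I$,

$$
\mathbb E(W_k-G_k)^2\le m^{-1+\zeta^2-\tau^2/2+o(1)}=o(1/N).
$$

Thus (15) holds. Fix a root $k\in I$.

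*Coverage.* Now let $P,Q$ be arbitrary. Since $\hat q^{\rm fb}_k\le S_{(r_1)}$, the coverage is at most $r_1/(m+1)=p+o(1)$.

For the lower bound, condition on $\tilde q=\tilde S_{(K)}$ and put $v=F_P(\tilde q)$. Let $M\sim\mathrm{Bin}(m+1,v)$ count the real scores, including the test score, that are at most $\tilde q$. There are three cases.

- If $R>r_1$, the test point is not covered.
- If $R\le\min\{M,r_1\}$, it is covered by either branch of (5).
- If $M<R\le r_1$, then $\tilde q<S_{m+1}\le S_{(r_1)}$ and exactly $M$ real calibration scores are at most $\tilde q$. The test point is covered exactly when $\tilde q<S_{(r_0)}$, that is, when $M<r_0$.

As $R$ is uniform and independent of $M$, the coverage given $\tilde q$ is

$$
c(v)=\frac{\mathbb E\min\{M,r_1\}}{m+1}+\frac{\mathbb E[(r_1-M)\mathbf 1\{M<r_0\}]}{m+1}. \tag{16}
$$

Put $\delta=e^{-2mh^2}$, which is negligible. For $v\le p$, Hoeffding's inequality gives $\mathbb P(M>r_1)\le\delta$, so the first term of (16) is at least $v-\delta$. That term is nondecreasing in $v$, and the second term is nonnegative. Hence

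$$
c(v)\ge p-\theta_0\lambda-\delta\ge p-\theta\lambda\qquad\text{for all }v\ge p-\theta_0\lambda.
$$

Now let $v<p-\theta_0\lambda$, and put $\pi(v)=\mathbb P(M<r_0)$. Conditioning on $M<r_0$ cannot increase the mean of $M$. So the second term of (16) is at least $(p+h-v)\pi(v)$, and

$$
c(v)\ge p-\delta+h\,\pi(v)-(p-v)(1-\pi(v)). \tag{17}
$$

If $p-v\le2\tau\lambda$, the last product is at most $2\tau\lambda$. Otherwise, $M\ge r_0$ forces $M/(m+1)-v\ge(p-v)/2$. Chebyshev's inequality then gives $1-\pi(v)\le1/(m(p-v)^2)$, and the product is at most $1/(2m\tau\lambda)=o(\lambda)$. So the product is $O(\lambda)$ uniformly in $v$.

On the other hand, $\pi$ is nonincreasing, so (9) gives

$$
h\,\pi(v)\ge h\,\pi(p-\theta_0\lambda)=m^{-1/2+(\zeta^2-(\tau-\theta_0)^2)/2+o(1)}.
$$

This exceeds $\lambda$ by a polynomial factor, because $\tau-\theta_0<\zeta$. By (17), $c(v)\ge p$ for all $v<p-\theta_0\lambda$. Averaging over $\tilde q$ proves (c).

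**Proof of (d).** Let $Q=\mathrm{Unif}[0,1]$ and $\Delta=\theta\lambda+m^{-1/2}$. Let $P$ have density $1-\Delta/p$ on $[0,p]$ and $1+\Delta/\alpha$ on $(p,1]$. Then $d_+=\Delta$.

Put $D=(F_Q(\hat q)-p)_+\in[0,1]$, so that $V(\hat q)\ge\mathbb E_{Q,Q}D^2$. Once $\Delta\le\alpha$, we have $F_P(\hat q)\le p-\Delta+2D$. Coverage of at least $p-\theta\lambda$ at this pair therefore forces

$$
\mathbb E_{P,Q}D\ge\frac1{2\sqrt m}.
$$

Let $M=\#\{i\le m:S_i\le p\}$. The likelihood ratio of the observed data under $(P,Q)$ relative to $(Q,Q)$ is

$$
L=(1-\Delta/p)^M(1+\Delta/\alpha)^{m-M}.
$$

Fix $\zeta>1$, and let $E=\{M/m\ge p-(\theta+\zeta)\lambda\}$. By (9), $\mathbb P_{P,Q}(E^c)=m^{-\zeta^2/2+o(1)}=o(m^{-1/2})$. Hence $\mathbb E_{Q,Q}[DL\mathbf 1_E]\ge1/(4\sqrt m)$, and the Cauchy–Schwarz inequality gives

$$
V(\hat q)\ge\frac1{16m\,\mathbb E_{Q,Q}[L^2\mathbf 1_E]}. \tag{18}
$$

Since $(p-\Delta)^2/p+(\alpha+\Delta)^2/\alpha=1+\Delta^2/\sigma^2$, summing over the values of $M$ yields

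$$
\mathbb E_{Q,Q}[L^2\mathbf 1_E]=\Big(1+\frac{\Delta^2}{\sigma^2}\Big)^m\,\mathbb P\Big\{\frac{\mathrm{Bin}(m,p')}m\ge p-(\theta+\zeta)\lambda\Big\},
$$

where

$$
p'=\frac{(p-\Delta)^2}{p\,(1+\Delta^2/\sigma^2)}=p-(2\theta+o(1))\lambda.
$$

The first factor is $m^{\theta^2+o(1)}$. If $\theta\le1$, bound the probability by $1$. If $\theta>1$, take $\zeta\in(1,\theta)$, so that the probability is $m^{-(\theta-\zeta)^2/2+o(1)}$ by (9). As $\zeta\downarrow1$, the combined exponent $\theta^2-(\theta-\zeta)^2/2$ tends to $(\theta+1)^2/2-1$.

In both cases, (18) gives $V(\hat q)\ge m^{-1-\Lambda(\theta)-o(1)}$. When $\theta<\rho(\gamma)$ we have $\Lambda(\theta)<\gamma-1$, and therefore $NV(\hat q)\to\infty$. ∎
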